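\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The optimal Tikhonov regularizer is nearly Bayes optimal\\ for sparsity priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a random signal $x$ in a separable Hilbert space from linear data $y=Ax+\eps$. Alberti, De Vito, Lassas, Ratti and Santacesaria showed that the best quadratic regularizer depends only on the mean and covariance of $x$, and left sparsity-promoting regularization open. We prove that, if $x$ is drawn from a sparsity-promoting prior and the noise is Gaussian, this same quadratic regularizer is optimal up to a universal factor among \emph{all} reconstruction methods, for \emph{every} forward operator. For the priors $\exp(-\|Wx\|_1)$, with an arbitrary analysis operator $W$, and for their infinite-dimensional limits, the factor in mean squared error is less than $2.12$, and it cannot be less than $2$. This covers total variation in any dimension, Besov priors and redundant frames. For the nonconvex priors $\exp(-\|Wx\|_p^p)$, a universal factor exists if and only if $p>1/2$. The main ingredient is a reverse Cram\'er--Rao inequality whose constant depends neither on the dimension nor on the number and geometry of the filters. As a consequence, the Tikhonov regularizer learned from $m$ clean signals competes with every supervised method, up to the same factor and a relative error $O(1/m)$.
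\end{abstract}

\section{Introduction}

An ill-posed inverse problem can be solved stably only with the help of prior information on the unknown. In the variational approach this information is a penalty $V$ added to the data misfit. In the Bayesian approach it is a prior distribution, typically proportional to $e^{-V}$. Quadratic penalties give Tikhonov regularization and linear reconstructions. In imaging they have largely been replaced by penalties that promote sparsity or preserve edges,
\begin{equation}\label{eq:V}
V(x)=\sum_{i=1}^N\psi_i(\ip{a_i}{x}),
\end{equation}
where the $a_i$ are filters and the potentials $\psi_i$ grow at most quadratically. Total variation \cite{rof}, Besov priors \cite{lss}, edge-preserving potentials \cite{charbonnier} and hyper-Laplacian priors \cite{krishnan} are of this kind.

Alberti et al.\ \cite{alberti} determined the generalized Tikhonov regularizer with the smallest mean squared error. It does not depend on the forward operator, and it can be learned from clean signals alone. Their optimality statement concerns affine reconstructions only, and they name sparsity-promoting regularizers as the first case left out. The sequel \cite{alberti2} treats this case by supervised bilevel learning for a fixed operator, and notes that its analysis provides no unsupervised strategy. Exact optimality for all operators is too much to ask. The posterior mean does solve a variational problem, but with a penalty that depends on the operator and on the noise \cite{gribonval}. Even in denoising, only Gaussian priors admit one exact regularizer for all noise levels \cite{liu}. This leaves the question of how much is lost by keeping the quadratic regularizer when the signal follows a sparsity prior.

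We show that the loss is at most a universal factor. Let $A\colon X\to Y$ be a bounded linear operator between separable real Hilbert spaces, let
\begin{equation}\label{eq:ip}
y=Ax+\eps
\end{equation}
with Gaussian noise, and let $R^\star$ be the optimal Tikhonov reconstruction of \cite{alberti}. Our first result gives, for every prior built from $\ell^1$ and quadratic penalties,
\begin{equation}\label{eq:headline}
\E\|R^\star(y)-x\|_X^2\le 2.12\;\E\big\|\E[x\,|\,y]-x\big\|_X^2 .
\end{equation}
There is no assumption on $A$, on the noise level, on the discretization or on the filters, and there is no additive remainder. The inequality also holds for each linear feature of $x$ separately. The constant cannot be lowered below $2$. With a larger constant, the result extends to general edge-preserving potentials, including $|t|^p$ for $p>1/2$. It fails for $p\le1/2$.

Our second result is the inequality behind \eqref{eq:headline}. The covariance $\Sigma$ and the Fisher information matrix $F$ of a density satisfy the Cram\'er--Rao bound $F^{-1}\preceq\Sigma$. For the densities $e^{-V}$ above we prove the reverse bound
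\begin{equation}\label{eq:reverse}
\Sigma\preceq C\,F^{-1},
\end{equation}
with $C$ independent of the dimension and of the filters. We then deduce that a nearly optimal regularizer can be learned without supervision, or computed directly from \eqref{eq:V}.

The passage from \eqref{eq:reverse} to \eqref{eq:headline} is the classical van Trees argument \cite{gill}. When the filters form a basis, the coefficients $\ip{a_i}{x}$ are independent and \eqref{eq:reverse} is a one-dimensional computation. The new case is that of redundant filters, which includes total variation on any image grid. Earlier evidence that such priors behave like Gaussians concerns special operators or limits. Lassas and Siltanen \cite{ls} proved that the suitably scaled one-dimensional total variation prior has a Gaussian continuum limit. Gribonval, Cevher and Davies \cite{gcd} showed that independent Laplace coefficients are not compressible under Gaussian random measurements. Exact comparisons between convex regularization and Bayesian benchmarks are available for independent coefficients and large random matrices \cite{celentano,tan}.

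On the mathematical side, the bounds on isotropic constants of subspaces of $L^p$ in \cite{ball,milman} control $\det\Sigma$. This does not suffice here, since a forward operator can isolate a single direction. The spectral gap estimate for sections of $\ell^p$ balls in \cite{barthe} depends on the dimension and on the redundancy. Gaussian mixtures were used in \cite{brydges,sellke} to bound the fluctuations of gradient fields on graphs. We borrow from \cite{sellke} the idea of splitting a density into a Gaussian mixture and a monotone remainder. To our knowledge, \eqref{eq:reverse} is new for arbitrary filters, and so is the self-bounding argument that proves it.

Section~\ref{sec:stage} introduces the priors, with examples. Section~\ref{sec:optimal} states the main theorems and their sharpness. Section~\ref{sec:finding} explains how to find the regularizer, and Section~\ref{sec:conclusions} discusses the scope of the results. All proofs are in the Appendix.

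\section{Setting the stage}\label{sec:stage}

\subsection{The sparsity priors}

We begin with the potentials in \eqref{eq:V}.

\begin{definition}\label{def:potential}
Let $0<p\le1$. A \emph{$p$-potential} is a function $\psi(t)=\int_0^{|t|}s\,\omega(s)\,ds$ whose \emph{weight} $\omega\colon(0,\infty)\to(0,\infty)$ is such that
\[
\omega(t)\ \text{ is nonincreasing},\qquad t^{2-p}\omega(t)\ \text{ is nondecreasing}.
\]
A \emph{Bernstein potential} is a $1$-potential whose weight has the form
\begin{equation}\label{eq:bernstein}
\omega(t)=\int_{[0,\infty)}e^{-\tau t^2/2}\,\nu(d\tau)
\end{equation}
for some Borel measure $\nu$.
\end{definition}

The first monotonicity condition is the usual one in edge-preserving regularization \cite{charbonnier}. The second says that $\psi$ grows at least like $|t|^p$ at every scale. For $p=1$ it means that $\psi$ is convex.

\begin{example}
The functions $|t|^r$ with $1\le r\le2$, $\sqrt{b^2+t^2}-b$ with $b>0$, and $\log\cosh t$ are Bernstein potentials, and so are their rescalings and positive combinations. The Huber function is a $1$-potential. The nonconvex functions $|t|^p$ and $(b^2+t^2)^{p/2}-b^p$, for $p<1$, are $p$-potentials.
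\end{example}

A \emph{$p$-model} is a random vector $z\in\R^n$ with density proportional to $e^{-V}$, where $V$ is given by \eqref{eq:V}, the $\psi_i$ are $p$-potentials, and the vectors $a_i\neq0$ span $\R^n$. A \emph{Bernstein model} is defined in the same way. Infinite-dimensional priors are obtained as limits. In order to include white noise, we work with linear random processes $(\zeta_v)_{v\in H}$ on a Hilbert space $H$. A random variable $x$ is identified with the process $(\ip{x}{v})_v$.

\begin{definition}\label{def:class}
A process $\zeta$ with finite second moments belongs to $\cS_p$ if, for all $v_1,\dots,v_k\in H$, there are $p$-models $z_j$ and matrices $T_j$ such that $T_jz_j$ converges in law to $(\zeta_{v_1},\dots,\zeta_{v_k})$, and its covariance matrix converges to that of the limit. The class $\cS_*\subseteq\cS_1$ is defined likewise with Bernstein models.
\end{definition}

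These processes have mean zero. A nonzero mean can be added by translation. By a diagonal argument, both classes are closed under the convergence used in the definition.

\begin{example}[Besov and synthesis priors]
Let $x=\sum_ku_kd_k$, where $\sum_k\|d_k\|_X^2<\infty$ and the $u_k$ are independent with density proportional to $e^{-|t|^r}$. Truncating the series shows that $x\in\cS_*$ for $1\le r\le2$, and $x\in\cS_r$ for $r<1$. Rescaled wavelets $d_k$ give the Besov priors of \cite{lss}.
\end{example}

\begin{example}[Total variation and group sparsity]
On the zero-mean images over a finite connected grid, anisotropic total variation defines a Bernstein model. The Euclidean norm of $\xi\in\R^k$ is a multiple of $\int_{\mathbb S^{k-1}}|\ip{\theta}{\xi}|\,d\theta$. Hence any norm $\sum_i|W_ix|$ with matrices $W_i$ is a uniform limit, on the unit sphere, of norms $\sum_i|\ip{a_i}{x}|$. By dominated convergence, isotropic total variation priors and group-sparsity priors belong to $\cS_*$. So does the prior of \cite{yao}, which has density proportional to $\exp(-\lambda\int|\nabla x|)$ with respect to a centered Gaussian measure on $H^1$ of a bounded domain. To see this, truncate the Karhunen--Lo\`eve expansion first.
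\end{example}

\begin{example}[Noise]
Every centered Gaussian process belongs to $\cS_*$, since $t^2/2$ is a Bernstein potential. The same holds for white noise with independent Laplace coordinates.
\end{example}

\subsection{The reconstruction methods}

\begin{assumption}\label{ass:main}
The signal $x$ is a square-integrable random variable in $X$ with covariance $\Sigma_x$. The noise $\eps$ is a random process on $Y$, independent of $x$, with bounded and injective covariance $\Sigma_\eps$. Either both belong to $\cS_*$, and we set $C=C_*$, or both belong to $\cS_p$ with $1/2<p\le1$, and we set $C=C_p$. Here
\begin{equation}\label{eq:constants}
C_*=\frac{10\pi}{18-\pi}<2.12,\qquad C_p=\Theta_p\Phi_p,\qquad \Theta_p=6^{2/p-1},\qquad \Phi_p=(2p-1)^{-1/p}+\frac{\Theta_p}{p}.
\end{equation}
\end{assumption}

As in \cite{alberti}, equation \eqref{eq:ip} means that the process $y_f=\ip{Ax}{f}+\eps_f$, $f\in Y$, is observed. A \emph{reconstruction method} is any $X$-valued random variable $R(y)$ that is measurable with respect to this process. Its expected error is
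\[
L(R)=\E\|R(y)-x\|_X^2 .
\]
A method may use $A$ and the full laws of $x$ and $\eps$. Thus the posterior mean is allowed, as is any variational method or trained network.

We denote by $R^\star$ the method for which $\ip{R^\star(y)}{v}$ is the orthogonal projection in $L^2(\Prob)$ of $\ip{x}{v}$ onto the closed span of the variables $y_f$, for every $v\in X$. Under the compatibility condition of \cite[Theorem~3.1]{alberti}, this is the reconstruction given by the optimal Tikhonov regularizer $\|\Sigma_x^{-1/2}\cdot\|_X^2$. Our proofs use only the definition as a projection, so that condition is not needed.

\section{The optimal Tikhonov regularizer among all methods}\label{sec:optimal}

The following is our main result.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $A\colon X\to Y$ be any bounded linear operator. Then every reconstruction method $R$ satisfies
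\begin{equation}\label{eq:main}
L(R^\star)\le C\,L(R).
\end{equation}
More precisely, for $v\in X$ put $e=\ip{R(y)-x}{v}$ and $\sigma_v^2=\E\ip{R^\star(y)-x}{v}^2$. Then
\begin{equation}\label{eq:strong}
\sigma_v^2\;\Prob(|e|<\delta)^2\le C\,\E\min\{e^2,\delta^2\},\qquad\delta>0 .
\end{equation}
\end{thm}

This is proved in Appendix~\ref{app:main}. We point out three consequences.
\begin{itemize}
\item Letting $\delta\to\infty$ gives $\sigma_v^2\le C\,\E e^2$ for each $v$. So the comparison holds separately for every pixel, every wavelet coefficient and every jump between neighboring pixels.
\item No method locates a feature much more accurately than $R^\star$, except with small probability, since $\Prob(|e|<t\sigma_v)\le\sqrt C\,t$ for $t>0$.
\item Integrating this bound gives $\sigma_v\le2\sqrt C\,\E|e|$. Hence $R^\star$ is optimal up to the factor $2\sqrt C$ for every loss of the form $\sum_k|\ip{R(y)-x}{v_k}|$, such as the discrete total variation of the error. For $\cS_*$ this factor is less than $3$.
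\end{itemize}

Theorem~\ref{thm:main} rests on a finite-dimensional statement. For a $p$-model $z$ we write
\[
\Sigma=\E[zz^T],\qquad F=\E[\nabla V(z)\nabla V(z)^T].
\]
We also use the \emph{Lewis matrix} of the model, which is the unique positive definite solution of
\begin{equation}\label{eq:lewis}
\Lambda=\sum_{i=1}^N\omega_i(\ell_i)\,a_ia_i^T,\qquad \ell_i^2=\ip{\Lambda^{-1}a_i}{a_i}.
\end{equation}
For power potentials this construction is due to Lewis \cite{lewis}. Its algorithmic use and extensions to other potentials are studied in \cite{cohen,jlls}. Existence and uniqueness are recalled in Lemma~\ref{lem:lewis}.

\begin{thm}[Reverse Cram\'er--Rao inequality]\label{thm:reverse}
Let $z$ be a $p$-model in $\R^n$, with $0<p\le1$.
\begin{enumerate}[a)]
\item We have $\Sigma\preceq\Theta_p\Lambda^{-1}$, and $\E\ip{u}{z}^4\le3\cdot8^{4/p-2}\ip{\Lambda^{-1}u}{u}^2$ for all $u\in\R^n$.
\item If $p>1/2$, then $F\preceq\Phi_p\Lambda$. Consequently $F^{-1}\preceq\Sigma\preceq C_pF^{-1}$.
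\item If $z$ is a Bernstein model, then $\Sigma\preceq C_*F^{-1}$, and $F=\sum_i\kappa_ia_ia_i^T$ with $\kappa_i>0$.
\end{enumerate}
\end{thm}

The proof occupies Appendices~\ref{app:mixture}--\ref{app:bernstein}. It dominates $z$ by a Gaussian vector with a random covariance $S=(\sum_iw_ia_ia_i^T)^{-1}$, where the $w_i$ are built from infinitely divisible laws. In the identity $S=\sum_iw_iSa_ia_i^TS$, infinite divisibility allows the factor $w_i$ to be replaced, in expectation, by a rank-one update of $S$. The resulting inequality bounds the size of $\E S$ by a smaller power of itself. No concentration of $S$ is needed, and this is why the dimension does not appear.

The range of $p$ is exact, and $C_*$ is within $6\%$ of the best possible constant.

\begin{proposition}\label{prop:sharp}
Let $r>0$, let $x\in\R^n$ have independent coordinates with density proportional to $e^{-|t|^r}$, and let $\eps$ be standard Gaussian. Then the supremum of $L(R^\star)/L(R)$ over all $n$, $A$ and $R$ is infinite if $r\le1/2$. If $r>1/2$, it is at least
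\[
\rho_r=\frac{r^2\,\Gamma(3/r)\,\Gamma(2-1/r)}{\Gamma(1/r)^2}.
\]
\end{proposition}

Note that $\rho_1=2$. Moreover $\rho_r\to\infty$ as $r\to\infty$, so convexity of $V$ alone does not imply Theorem~\ref{thm:main}. The proposition is a form of the classical efficiency theory for location parameters \cite{port}. Appendix~\ref{app:sharp} gives a direct proof.

\section{Finding a nearly optimal regularizer}\label{sec:finding}

The method $R^\star$ requires $\Sigma_x$. We consider two situations: one where only samples are available, and one where the penalty \eqref{eq:V} is known.

\subsection{Unsupervised learning: the sample error}

Suppose that the filters and the potentials are unknown, and that $x_1,\dots,x_m$ are independent copies of $x$, independent of $(x,\eps)$. For white noise, the unsupervised estimator of \cite{alberti}, with known zero mean, is
\[
\widehat R(y)=\widehat\Sigma A^*(A\widehat\Sigma A^*+I)^{-1}y,\qquad\widehat\Sigma=\frac1m\sum_{j=1}^mx_j\otimes x_j .
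\]
The unsupervised bound of \cite{alberti} assumes a sub-Gaussian signal, which excludes Laplace tails. Theorem~\ref{thm:reverse} supplies the fourth moment bound that replaces this assumption.

\begin{thm}\label{thm:sample}
Let Assumption~\ref{ass:main} hold with $\Sigma_\eps=I$, and put $G=A\Sigma_xA^*$. Then
\[
\E\,L(\widehat R)\le C\left(1+\frac{K_p(1+\|G\|)\tr G}{m}\right)\inf_RL(R),\qquad m\ge1,
\]
where the expectation is over the training set, $K_p=3\cdot8^{4/p-2}\Phi_p^2$, and $p=1$ for the class $\cS_*$.
\end{thm}

The infimum is the Bayes error. It lies below the error of every supervised method, however many examples that method is trained on.

\subsection{Known potentials: a regularizer without training}

Now let $x$ be a $p$-model in $\R^n$, let $A$ be any matrix, and let $\eps$ be standard Gaussian. For $Q\succ0$ set
\[
R_Q(y)=\argmin_{u\in\R^n}\ |Au-y|^2+\ip{Qu}{u}.
\]

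\begin{thm}\label{thm:explicit}
If $p>1/2$, then $L(R_\Lambda)\le C_p\inf_RL(R)$. If $x$ is a Bernstein model, then $L(R_F)\le C_*\inf_RL(R)$.
\end{thm}

Both regularizers are sums of squares of the original filters, with weights that depend neither on $A$ nor on the data. The matrix $\Lambda$ is computed by a contracting iteration. Theorems~\ref{thm:sample} and \ref{thm:explicit} are proved in Appendix~\ref{app:finding}.

\begin{example}
Take the anisotropic total variation prior on the zero-mean images over $(\Z/k\Z)^d$. Translations and permutations of the axes preserve the prior and act transitively on the edges. Averaging the formula $F=\sum_i\kappa_ia_ia_i^T$ over these symmetries shows that $\ip{Fu}{u}$ is a multiple of the discrete Dirichlet energy. Therefore classical $H^1$ regularization, with one parameter that does not depend on $A$, is within a factor $2.12$ of the posterior mean for the total variation prior. This holds for all $d$, all $k$ and all $A$.
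\end{example}

\section{Conclusions and limitations}\label{sec:conclusions}

For the standard sparsity-promoting priors, a single regularizer is nearly optimal for all linear inverse problems, and it is the quadratic regularizer of \cite{alberti}. Under an $\ell^1$ prior, no nonlinear reconstruction and no training on the forward operator can reduce its mean squared error by more than a factor $2.12$. Among the priors $\exp(-\|Wx\|_p^p)$ with $0<p\le2$, unbounded gains are possible exactly when $p\le1/2$.

These statements concern signals drawn from the prior. They do not limit sparse regularization on exactly sparse signals, or in the worst case over a Besov ball. They can also be read as a test of the model: if some method beats the optimal Tikhonov reconstruction by more than $3.3$ dB in expected error, for one operator with Gaussian noise, then the centered signal distribution is not in $\cS_*$, whatever filters are used.

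We have not determined whether the best constant for $\cS_*$ is exactly $2$. The constants $C_p$ for general potentials were not optimized; for instance $C_1=42$. Potentials that are asymmetric, or that grow logarithmically or faster than quadratically, are not covered. Neither are deep compositions of potentials, nor nonlinear forward operators.

\appendix
\section{Appendix}

\subsection{The Lewis matrix and integration by parts}

Let $z$ be a $p$-model, and write $\xi_i=\ip{a_i}{z}$. By Definition~\ref{def:potential}, every weight satisfies
\begin{equation}\label{eq:twosided}
\min\{1,(\ell/t)^{2-p}\}\le\frac{\omega(t)}{\omega(\ell)}\le\max\{1,(\ell/t)^{2-p}\},\qquad t,\ell>0 .
\end{equation}
Hence $V(z)\ge c|z|^p-c'$ and $|\psi_i'(t)|\le c'(|t|^{p-1}+|t|)$, with positive constants depending on the model. So $z$ has moments of all orders, and $F$ is finite when $p>1/2$. We set $\psi_i'(0)=0$.

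\begin{lemma}\label{lem:lewis}
Equation \eqref{eq:lewis} has a unique positive definite solution.
\end{lemma}

\begin{proof}
We use the iteration of \cite{cohen}. For $\ell\in(0,\infty)^N$, let $\Lambda(\ell)=\sum_i\omega_i(\ell_i)a_ia_i^T$ and $\ell_i^+=\ip{\Lambda(\ell)^{-1}a_i}{a_i}^{1/2}$. If $|\log\ell_i-\log\tilde\ell_i|\le\delta$ for all $i$, then \eqref{eq:twosided} gives
\[
e^{-(2-p)\delta}\Lambda(\tilde\ell)\preceq\Lambda(\ell)\preceq e^{(2-p)\delta}\Lambda(\tilde\ell).
\]
Thus $\log\ell\mapsto\log\ell^+$ is a contraction of $(\R^N,\|\cdot\|_\infty)$, with ratio $1-p/2$.
\end{proof}

\begin{lemma}\label{lem:ibp}
Let $p>1/2$ and $v\in\R^n$.
\begin{enumerate}[a)]
\item If $f(z)$ is square-integrable and $f$ is uniformly Lipschitz on the lines parallel to $v$, then $\E[\partial_vf]=\E[f\,\partial_vV]$. In particular $\E[z\nabla V^T]=I$ and $F^{-1}\preceq\Sigma$.
\item Let $T$ be a matrix with $Tv=0$, let $g$ be measurable, and put $e=\ip{u}{z}-g(Tz)$. Then
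\[
\ip{u}{v}^2\,\Prob(|e|<\delta)^2\le\ip{Fv}{v}\,\E\min\{e^2,\delta^2\},\qquad\delta>0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On each line parallel to $v\ne0$, the function $e^{-V}$ is locally absolutely continuous and decays faster than any power. Since $f\,\partial_vV$ is integrable, Fubini's theorem and integration by parts give the identity in a). For $f=\ip{u}{\cdot}$ it gives $\E[z\nabla V^T]=I$. By the Cauchy--Schwarz inequality, $\ip{u}{v}^2\le\ip{\Sigma u}{u}\ip{Fv}{v}$ for all $u,v$, so $F$ is invertible and $F^{-1}\preceq\Sigma$.

For b), take $f=\max\{-\delta,\min\{e,\delta\}\}$. Since $g(Tz)$ is constant along $v$, we have $\partial_vf=\ip{u}{v}\mathbf 1_{\{|e|<\delta\}}$ almost everywhere. Apply a) and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{A Gaussian mixture and its size-bias identity}\label{app:mixture}

We use two classical facts.
\begin{itemize}
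\item If $\varphi\colon[0,\infty)\to[0,\infty)$ is continuous, $\varphi(0)=0$, and $\varphi'$ is completely monotone on $(0,\infty)$, then $e^{-\varphi}$ is the Laplace transform of a probability measure on $[0,\infty)$ \cite[Section~XIII.7]{feller}.
\item If $Z$ is a nondegenerate centered Gaussian vector and $K$ is a symmetric convex set of positive measure, then $\E[\,|\ip{u}{Z}|^k\mid Z\in K]\le\E|\ip{u}{Z}|^k$ for all $u$ and all $k\ge1$ \cite[Theorem~5.1]{bl}.
\end{itemize}
For $w\in(0,\infty)^N$ we write
\[
M=\sum_iw_ia_ia_i^T,\qquad S=M^{-1},\qquad r_i=\ip{Sa_i}{a_i},
\]
and we denote the coordinate vectors of $\R^N$ by $\mathbf e_i$. Since $S=SMS$,
\begin{equation}\label{eq:SMS}
\ip{Su}{u}=\sum_iw_i\ip{Su}{a_i}^2,\qquad u\in\R^n .
\end{equation}
If $w$ is replaced by $w+\tau\mathbf e_i$ with $\tau\ge0$, then $S$ becomes a matrix $S'$ with
\begin{equation}\label{eq:update}
S'a_i=\frac{Sa_i}{1+\tau r_i},\qquad S'\succeq\frac{S}{1+\tau r_i}.
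\end{equation}
These follow from the Sherman--Morrison formula and from $a_ia_i^T\preceq r_iM$.

\begin{lemma}\label{lem:mixture}
Let $z$ be a $p$-model. Let $\tilde\psi_i$ be $p$-potentials whose weights $\tilde\omega_i\le\omega_i$ have the form \eqref{eq:bernstein}, with measures $\nu_i$. Then $z$ can be coupled with a random vector $w\in(0,\infty)^N$ so that the following hold.
\begin{enumerate}[a)]
\item The variable $\|S\|$ has moments of all orders, and
\[
\E[\ip{u}{z}^2\,|\,w]\le\ip{Su}{u},\qquad \E[\ip{u}{z}^4\,|\,w]\le3\ip{Su}{u}^2 .
\]
\item For every measurable $f\ge0$ and every $i$,
\begin{equation}\label{eq:sizebias}
\E[w_if(w)]=\E\int f(w+\tau\mathbf e_i)\;\E\big[e^{-\tau\xi_i^2/2}\,\big|\,w\big]\,\nu_i(d\tau).
\end{equation}
\item If $\tilde\omega_i=\omega_i$ for all $i$, then the law of $z$ given $w$ is $\mathcal N(0,S)$, and $\E[w_i\,|\,z]=\omega_i(|\xi_i|)$.
\end{enumerate}
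\end{lemma}

\begin{proof}
The function $\varphi_i(\lambda)=\tilde\psi_i(\sqrt{2\lambda})$ has derivative $\int e^{-\lambda\tau}\nu_i(d\tau)$. So there is a probability measure $\pi_i$ on $[0,\infty)$ with Laplace transform $e^{-\varphi_i}$. This transform decays faster than any power. Therefore $\pi_i$ has no atom at $0$ and has negative moments of all orders, because $t^{-k}=\Gamma(k)^{-1}\int_0^\infty\lambda^{k-1}e^{-\lambda t}d\lambda$. Differentiating $e^{-\varphi_i}$ and using the uniqueness of Laplace transforms, we obtain the size-bias identity for infinitely divisible laws \cite{steutel}:
\begin{equation}\label{eq:steutel}
t\,\pi_i(dt)=(\pi_i*\nu_i)(dt).
\end{equation}

Let $\pi=\bigotimes_i\pi_i$ and $\chi(z)=\prod_i\exp(\tilde\psi_i(\xi_i)-\psi_i(\xi_i))$. Give $(z,w)$ the law proportional to
\[
\chi(z)\,e^{-\ip{Mz}{z}/2}\,dz\,\pi(dw).
\]
Integration in $w$ returns $e^{-V(z)}dz$, so $z$ has the correct law. The law of $w$ is proportional to $D(w)\pi(dw)$, where $D(w)=\int\chi(z)e^{-\ip{Mz}{z}/2}dz$.

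a) Since $\tilde\omega_i\le\omega_i$, each factor of $\chi$ is a continuous nonincreasing function of $|\xi_i|$, equal to $1$ at $0$. Thus $D(w)\le(2\pi)^{n/2}(\det M)^{-1/2}$. Also $M\succeq c\,(\min_iw_i)I$ for some $c>0$, so the negative moments of the $\pi_i$ give all moments of $\|S\|$. By the layer-cake formula, $\chi$ is a mixture of indicators of intersections of symmetric slabs. Hence, given $w$, the law of $z$ is a mixture of conditionings of $\mathcal N(0,S)$ on symmetric convex sets. The two moment bounds follow from the second classical fact.

b) By \eqref{eq:steutel},
\[
\int w_if(w)D(w)\,\pi(dw)=\iint f(w+\tau\mathbf e_i)D(w+\tau\mathbf e_i)\,\nu_i(d\tau)\,\pi(dw),
\]
and $D(w+\tau\mathbf e_i)/D(w)=\E[e^{-\tau\xi_i^2/2}\,|\,w]$.

c) Here $\chi=1$, which gives the first claim. Given $z$, the law of $w_i$ is proportional to $e^{-t\xi_i^2/2}\pi_i(dt)$, whose mean is $\varphi_i'(\xi_i^2/2)=\omega_i(|\xi_i|)$.
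\end{proof}

\subsection{Proof of Theorem~\ref{thm:reverse}, parts a) and b)}

Replacing $z$ by $\Lambda^{1/2}z$ and $a_i$ by $\Lambda^{-1/2}a_i$, we may assume that $\Lambda=I$. With $c_i=\omega_i(\ell_i)$, equation \eqref{eq:lewis} becomes
\begin{equation}\label{eq:frame}
\ell_i=|a_i|,\qquad\sum_ic_ia_ia_i^T=I .
\end{equation}

\begin{proof}[Proof of a)]
Put $\gamma=1-p/2<1$. Let $\nu_i$ be $c_i$ times the gamma distribution with shape $\gamma$ and scale $2/\ell_i^2$. Then
\[
\tilde\omega_i(t)=\int e^{-\tau t^2/2}\nu_i(d\tau)=c_i(1+t^2/\ell_i^2)^{-\gamma}
\]
is the weight of a $p$-potential, and $\tilde\omega_i\le\omega_i$ by \eqref{eq:twosided}. Take $w$ from Lemma~\ref{lem:mixture}. Jensen's inequality and part a) of that lemma give
\begin{equation}\label{eq:jensen}
\E[e^{-\tau\xi_i^2/2}\,|\,w]\ge e^{-\tau r_i/2}.
\end{equation}

Fix $q\in\{1,2\}$, and define
\[
\theta=\max_{|u|=1}\big(\E\ip{Su}{u}^q\big)^{1/q}\in(0,\infty).
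\]
Let $u$ attain the maximum, and set
\[
s=\ip{Su}{u},\qquad\beta_i=\ip{Su}{a_i},\qquad b_i=\big(1+(2q+3)r_i/\ell_i^2\big)^\gamma .
\]
We apply \eqref{eq:SMS}, and then \eqref{eq:sizebias} with $f=s^{q-1}\beta_i^2$. Using \eqref{eq:update}, \eqref{eq:jensen} and $1+t\le e^t$, we get
\begin{equation}\label{eq:selfbound}
\begin{split}
\theta^q=\sum_i\E[w_is^{q-1}\beta_i^2]
&\ge\sum_i\E\Big[s^{q-1}\beta_i^2\int\frac{e^{-\tau r_i/2}}{(1+\tau r_i)^{q+1}}\,\nu_i(d\tau)\Big]\\
&\ge\sum_i\E\Big[s^{q-1}\beta_i^2\int e^{-(2q+3)\tau r_i/2}\,\nu_i(d\tau)\Big]
=\sum_ic_i\,\E\Big[\frac{s^{q-1}\beta_i^2}{b_i}\Big].
\end{split}
\end{equation}

Let $\bar u=\E[s^{q-1}Su]$, so that $|\bar u|\ge\ip{\bar u}{u}=\theta^q$. By the Cauchy--Schwarz inequality,
\[
\ip{\bar u}{a_i}^2=\big(\E[s^{q-1}\beta_i]\big)^2\le\E\Big[\frac{s^{q-1}\beta_i^2}{b_i}\Big]\;\E[s^{q-1}b_i].
\]
Since $a_i/\ell_i$ is a unit vector, the $L^q$ norm of $r_i/\ell_i^2$ is at most $\theta$. The inequalities of H\"older and Jensen therefore give
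\[
\E[s^{q-1}b_i]\le\theta^{q-1}\big(1+(2q+3)\theta\big)^\gamma .
\]
Inserting these two bounds in \eqref{eq:selfbound} and using \eqref{eq:frame}, we find
\[
\theta^q\ge\frac{|\bar u|^2}{\theta^{q-1}(1+(2q+3)\theta)^\gamma}\ge\frac{\theta^{q+1}}{(1+(2q+3)\theta)^\gamma}.
\]
Thus $\theta\le(1+(2q+3)\theta)^\gamma$. If $\theta\ge1$, this gives $\theta^{1-\gamma}\le(2q+4)^\gamma$. In either case $\theta\le(2q+4)^{2/p-1}$. By Lemma~\ref{lem:mixture}~a), the choices $q=1$ and $q=2$ give the two claims.
\end{proof}

\begin{proof}[Proof of b)]
Let $\phi=\|F\|<\infty$. If $v\perp a_i$, then $\psi_i'(\xi_i)$ is constant along $v$, so $\E[\psi_i'(\xi_i)\partial_vV]=0$ by Lemma~\ref{lem:ibp}~a). Hence $\E[\psi_i'(\xi_i)\nabla V]=\kappa_ia_i$ for some $\kappa_i\in\R$, and
\[
F=\sum_i\kappa_ia_ia_i^T .
\]

Fix $i$, and let $v=a_i/\ell_i$ and $\eta=\ip{v}{z}$. By \eqref{eq:twosided}, $|\psi_i'(\xi_i)|\le c_i\ell_i\max\{|\eta|^{p-1},|\eta|\}$. Therefore
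\[
\kappa_i=\ell_i^{-1}\,\E[\psi_i'(\xi_i)\partial_vV]\le c_i\sqrt\phi\,\big(\E|\eta|^{2p-2}+\E\eta^2\big)^{1/2}.
\]
Lemma~\ref{lem:ibp}~b), with $u=v$ and $g=0$, shows that $\Prob(|\eta|<\delta)\le\delta\sqrt\phi$. So $|\eta|$ stochastically dominates a uniform variable on $[0,\phi^{-1/2}]$, and $\E|\eta|^{2p-2}\le\phi^{1-p}/(2p-1)$. Also $\E\eta^2\le\Theta_p$ by part a). The resulting bound on $\kappa_i/c_i$ does not depend on $i$, so by \eqref{eq:frame} it is also a bound on $\phi$. After squaring and dividing by $\phi$, we obtain
\[
\phi\le\frac{\phi^{1-p}}{2p-1}+\Theta_p\le(1-p)\phi+p(2p-1)^{-1/p}+\Theta_p ,
\]
where the last step is Young's inequality. This gives $\phi\le\Phi_p$. The two-sided bound on $\Sigma$ now follows from part a) and Lemma~\ref{lem:ibp}~a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reverse}, part c)}\label{app:bernstein}

We apply Lemma~\ref{lem:mixture} with $\tilde\omega_i=\omega_i$. Given $w$, the vector $z$ has law $\mathcal N(0,S)$, so $\Sigma=\E S$.

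\medskip\noindent\textit{Step 1: the smoothed weights.} Let $Z$ be a standard Gaussian variable, and define
\[
h_i(r)=\E\big[Z^2\omega_i(\sqrt r\,|Z|)\big]=\int(1+\tau r)^{-3/2}\,\nu_i(d\tau),\qquad r>0 .
\]
This is finite by \eqref{eq:twosided}. The first expression shows that $h_i(r)$ is nonincreasing and $\sqrt r\,h_i(r)$ is nondecreasing. In particular $rh_i'(r)\ge-h_i(r)/2$. Differentiating the second expression, we get
\begin{equation}\label{eq:twothirds}
\int(1+\tau r)^{-5/2}\,\nu_i(d\tau)=h_i(r)+\tfrac23rh_i'(r)\ge\tfrac23h_i(r).
\end{equation}
From now on $h_i$ stands for the random variable $h_i(r_i)>0$, and $H=\sum_ih_ia_ia_i^T$.

\medskip\noindent\textit{Step 2: three moments.} We claim that
\begin{equation}\label{eq:three}
\E H=F,\qquad\E[SH]=I,\qquad\E[SHS]\preceq\tfrac32\Sigma .
\end{equation}
Gaussian regression gives $\E[z\,|\,\xi_i,w]=\xi_iSa_i/r_i$. Hence $\E[\psi_i'(\xi_i)z\,|\,w]=h_iSa_i$, and
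\[
\E[z\nabla V^T\,|\,w]=SH .
\]
Lemma~\ref{lem:ibp}~a) now gives the second identity. By Lemma~\ref{lem:mixture}~c), $\E[Mz\,|\,z]=\nabla V$. Therefore $F=\E[Mz\nabla V^T]=\E[MSH]=\E H$. The conditioning is justified because $\E[w_j|\xi_j|\,|\psi_i'(\xi_i)|]=\E|\psi_j'(\xi_j)\psi_i'(\xi_i)|<\infty$. This also proves the stated form of $F$, with $\kappa_i=\E h_i$.

Finally, $\E[e^{-\tau\xi_i^2/2}\,|\,w]=(1+\tau r_i)^{-1/2}$. So \eqref{eq:SMS}, \eqref{eq:sizebias}, \eqref{eq:update} and \eqref{eq:twothirds} give
\[
\ip{\Sigma u}{u}=\sum_i\E\Big[\ip{Su}{a_i}^2\int(1+\tau r_i)^{-5/2}\,\nu_i(d\tau)\Big]\ge\tfrac23\,\E\ip{SHSu}{u}.
\]

\medskip\noindent\textit{Step 3: a reverse H\"older inequality.} We claim that
\begin{equation}\label{eq:holder}
\E h_i\cdot\E[1/h_i]\le\pi/2 .
\end{equation}
For a positive variable $U$ with an independent copy $U'$, one has $\E U\cdot\E[1/U]=\E\cosh(\log U-\log U')$. By Step~1, $\log h_i(r)$ is a $1$-Lipschitz function of $\log\sqrt r$. Consequently
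\[
\E h_i\cdot\E[1/h_i]\le\E r_i^{1/2}\cdot\E r_i^{-1/2}=\pi f(0)\,\E|\xi_i|,
\]
where $f$ is the density of $\xi_i$. Here we used $\E|\xi_i|=\sqrt{2/\pi}\,\E r_i^{1/2}$ and $f(0)=(2\pi)^{-1/2}\E r_i^{-1/2}$.

Since $V$ is convex, and marginals of log-concave functions are log-concave by Pr\'ekopa's theorem, the even density $f$ is log-concave. So is $t\mapsto\Prob(|\xi_i|>t)=2\int_t^\infty f$ on $[0,\infty)$. The logarithm of this function lies below its tangent at $0$, that is, $\Prob(|\xi_i|>t)\le e^{-2f(0)t}$. Hence $f(0)\,\E|\xi_i|\le1/2$, which proves \eqref{eq:holder}.

\medskip\noindent\textit{Step 4: conclusion.} Let $B=S+\frac12\Sigma$, so that $\E B=\frac32\Sigma$. By \eqref{eq:three},
\[
\E[BHB]\preceq\tfrac52\Sigma+\tfrac14\Sigma F\Sigma .
\]
On the other hand, the Cauchy--Schwarz inequality and \eqref{eq:holder} give, for every $u$,
\[
\E\ip{BHBu}{u}=\sum_i\E\big[h_i\ip{Bu}{a_i}^2\big]\ge\frac94\sum_i\frac{\ip{\Sigma u}{a_i}^2}{\E[1/h_i]}\ge\frac{9}{2\pi}\ip{\Sigma F\Sigma u}{u}.
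\]
Thus $(\frac9{2\pi}-\frac14)\Sigma F\Sigma\preceq\frac52\Sigma$. This says that $F\preceq C_*\Sigma^{-1}$, or equivalently $\Sigma\preceq C_*F^{-1}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For a square-integrable random vector $(\eta,\zeta)\in\R\times\R^k$, let $\sigma(\eta,\zeta)$ be the $L^2$ distance from $\eta$ to the span of $\zeta_1,\dots,\zeta_k$. We consider the inequality
\begin{equation}\label{eq:finite}
\sigma(\eta,\zeta)^2\;\Prob\big(|\eta-g(\zeta)|<\delta\big)^2\le C\,\E\min\{(\eta-g(\zeta))^2,\delta^2\}.
\end{equation}

\medskip\noindent\textit{Step 1: linear images of a model.} Let $\eta=\ip{u}{z}$ and $\zeta=Tz$, and write $\sigma=\sigma(\eta,\zeta)$. Let $\ip{b}{\zeta}$ be the projection of $\eta$ onto the span of the $\zeta_j$. Put $u'=u-T^Tb$ and $d=\Sigma u'$. The residual $\ip{u'}{z}$ is uncorrelated with $\zeta$, so $Td=0$ and $\ip{u}{d}=\ip{u'}{d}=\sigma^2$. By Theorem~\ref{thm:reverse},
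\[
\ip{Fd}{d}\le C\ip{\Sigma^{-1}d}{d}=C\sigma^2 .
\]
Lemma~\ref{lem:ibp}~b), applied in the direction $d$, now gives \eqref{eq:finite} for every measurable $g$.

\medskip\noindent\textit{Step 2: finitely many measurements.} Fix an orthonormal basis $(f_j)$ of $Y$, and let $\eta=\ip{x}{v}$ and $\zeta^{(k)}=(y_{f_1},\dots,y_{f_k})$. A pair of independent models is again a model of the same type. So, by Definition~\ref{def:class}, $(\eta,\zeta^{(k)})$ is a limit of vectors as in Step~1, in law and with convergence of the covariances. The covariance of $\zeta^{(k)}$ is invertible because $\Sigma_\eps$ is injective. Hence the distances $\sigma$ converge as well. If $g$ is continuous, the right-hand side of \eqref{eq:finite} is continuous under convergence in law, and the probability on the left is lower semicontinuous. Thus \eqref{eq:finite} holds for $(\eta,\zeta^{(k)})$ and every continuous $g$.

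\medskip\noindent\textit{Step 3: arbitrary methods.} By the definition of $R^\star$, we have $\sigma_v\le\sigma(\eta,\zeta^{(k)})$ for all $k$. Up to null sets, the variables $y_{f_j}$ generate the same $\sigma$-algebra as the process $y$. Therefore $\ip{R(y)}{v}$ is a limit in probability of variables $g(\zeta^{(k)})$ with $g$ continuous. Passing to the limit as in Step~2 proves \eqref{eq:strong}. Letting $\delta\to\infty$ and summing over an orthonormal basis of $X$ proves \eqref{eq:main}.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $\mathbf 1=(1,\dots,1)$, let $P$ be the orthogonal projection onto $\mathbf 1^\perp$, and take $A=\lambda P$. Write $\bar x=\frac1n\sum_jx_j$. The variable $\sqrt n\,\bar x=\ip{x}{\mathbf 1/\sqrt n}$ is uncorrelated with $y$, so $L(R^\star)\ge\E x_1^2$.

Take an odd function $g\in C_c^\infty(\R\setminus\{0\})$ with $\E g'(x_1)=1$, and define
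\[
R(y)=u-\Big(\frac1n\sum_jg(u_j)\Big)\mathbf 1,\qquad u=Py/\lambda .
\]
As $\lambda\to\infty$ we have $u\to x-\bar x\mathbf 1$ in $L^2$. Since $g$ is Lipschitz, $L(R)\to n\,\E\Delta^2$, where by Taylor's formula
\[
\Delta=\bar x+\frac1n\sum_jg(x_j-\bar x)=\frac1n\sum_jg(x_j)+\bar x\Big(1-\frac1n\sum_jg'(x_j)\Big)+O(\bar x^2).
\]
The last two terms have $L^2$ norm $O(1/n)$, because the centered averages involved have $L^4$ norm $O(n^{-1/2})$. As $\E g(x_1)=0$, it follows that $n\,\E\Delta^2\to\E g(x_1)^2$ as $n\to\infty$.

With $\psi(t)=|t|^r$ we have $\E g'(x_1)=\E[g(x_1)\psi'(x_1)]$. By duality in $L^2$, the supremum of $1/\E g(x_1)^2$ over the admissible $g$ is $\E\psi'(x_1)^2\in(0,\infty]$. The supremum of $L(R^\star)/L(R)$ is therefore at least $r^2\,\E x_1^2\;\E|x_1|^{2r-2}$. This is infinite for $r\le1/2$. Otherwise it equals $\rho_r$, since $\E|x_1|^k=\Gamma((k+1)/r)/\Gamma(1/r)$ for $k>-1$.\qed

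\subsection{Proofs of Theorems~\ref{thm:sample} and \ref{thm:explicit}}\label{app:finding}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
For a model, Theorem~\ref{thm:reverse} gives $\Lambda^{-1}\preceq\Phi_pF^{-1}\preceq\Phi_p\Sigma$, and hence $\E\ip{u}{z}^4\le K_p(\E\ip{u}{z}^2)^2$. By Fatou's lemma, the same bound holds for every linear functional of $x$. Expanding in orthonormal bases and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:kurtosis}
\E\big[\|T_1x\|^2\|T_2x\|^2\big]\le K_p\,\E\|T_1x\|^2\;\E\|T_2x\|^2
\end{equation}
for all bounded operators $T_1,T_2$.

We have $R^\star(y)=Wy$ and $\widehat R(y)=\widehat Wy$, with the Hilbert--Schmidt operators $W=\Sigma_xA^*(G+I)^{-1}$ and $\widehat W=\widehat\Sigma A^*(A\widehat\Sigma A^*+I)^{-1}$. A direct computation shows that
\[
(\widehat W-W)(A\widehat\Sigma A^*+I)=(I-WA)(\widehat\Sigma-\Sigma_x)A^* .
\]
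The residual $Wy-x$ is uncorrelated with $y$, and $y$ has covariance $G+I$. Hence
\[
L(\widehat R)-L(R^\star)=\big\|(\widehat W-W)(G+I)^{1/2}\big\|_{\rm HS}^2\le(1+\|G\|)\,\big\|(I-WA)(\widehat\Sigma-\Sigma_x)A^*\big\|_{\rm HS}^2 .
\]
The last operator is a centered average of $m$ independent rank-one operators. By \eqref{eq:kurtosis}, its expected squared norm is at most
\[
\frac1m\,\E\big[\|(I-WA)x\|^2\|Ax\|^2\big]\le\frac{K_p}{m}\,\E\|(I-WA)x\|^2\,\tr G\le\frac{K_p}{m}\,L(R^\star)\,\tr G .
\]
Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
By Theorem~\ref{thm:reverse}, the inequalities $\Sigma\preceq\Theta Q^{-1}$ and $F\preceq\Phi Q$ hold with $(Q,\Theta,\Phi)=(\Lambda,\Theta_p,\Phi_p)$ in the first case, and with $(Q,\Theta,\Phi)=(F,C_*,1)$ in the second. In both cases $\Theta,\Phi\ge1$. The error $R_Q(y)-x=(Q+A^TA)^{-1}(A^T\eps-Qx)$ has covariance
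\[
(Q+A^TA)^{-1}(Q\Sigma Q+A^TA)(Q+A^TA)^{-1}\preceq\Theta(Q+A^TA)^{-1}\preceq\Theta\Phi\,(F+A^TA)^{-1}.
\]
The pair $(x,\eps)$ is a model with Fisher information $\operatorname{diag}(F,I)$, and $y$ is constant along every direction $(v,-Av)$. Apply Lemma~\ref{lem:ibp}~b) in this direction with $v=(F+A^TA)^{-1}u$, and let $\delta\to\infty$. This gives the van Trees bound
\[
\E\ip{R(y)-x}{u}^2\ge\ip{(F+A^TA)^{-1}u}{u}
\]
for every method $R$. Summing over an orthonormal basis yields $L(R_Q)\le\Theta\Phi\,L(R)$.
\end{proof}

\end{document}
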